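# Optimal User-Level Private Stochastic Convex Optimization and Mean Estimation in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rates of heavy-tailed mean estimation and stochastic convex optimization under $(\varepsilon,\delta)$-user-level differential privacy in every norm on $\mathbb R^d$, up to logarithmic factors. Moments may be bounded in any family of Euclidean seminorms whose maximum is the given norm. This covers directional moments in every norm, as well as Euclidean norm-moments. Privacy enters through one geometric parameter, the value of an optimal design problem, and $\widetilde O(1/\varepsilon)$ users suffice. The three Euclidean rates of Lowy (2026) are special cases.

Our main tool turns the optimality condition for the best Gaussian noise into a hard instance for all private algorithms, losing only the $K$-convexity constant of the space. It also gives the rate for Gaussian data with any known covariance in any norm, and the high-accuracy rate for Lipschitz losses in any norm.

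## 1 Introduction

In *stochastic convex optimization* (SCO), we use samples from an unknown distribution $P$ to solve
$$\min_{w\in\mathcal W}F(w),\qquad F(w):=\mathbb E_{z\sim P}f(w,z),$$
where each $f(\cdot,z)$ is convex. We consider $n$ users with $m$ i.i.d. samples each. *User-level differential privacy* (DP) requires that replacing all of one user's samples barely changes the output distribution.

Lowy (2026) settled this problem and mean estimation for heavy-tailed data in Euclidean space. Under second- and $k$th-moment bounds $G_2\le G_k$, all of the resulting rates have the form
$$\mathcal E:=\frac{G_2\,\omega}{\sqrt{nm}}+\frac{G_2\,\Gamma}{n\varepsilon\sqrt m}+\min_{j\in\{2,k\}}G_j\Big(\frac{\Gamma}{nm\varepsilon}\Big)^{1-1/j}.\tag{1}$$
Norm-moments give $(\omega,\Gamma)=(1,\sqrt d)$. For mean estimation with the directional moments of Agarwal et al. (2025), a different algorithm gives $(\omega,\Gamma)=(\sqrt d,d)$.

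We identify what these two numbers are, and prove that (1) holds in every norm.

Fix a norm $\|\cdot\|$ for data and gradients, and measure parameters in its dual $\|\cdot\|_*$. Write $|x|_A:=(x^\top Ax)^{1/2}$. A *design set* $\mathcal A$ is a compact convex set of positive semidefinite matrices containing a definite one. It *generates* the norm if $\|x\|=\max_{A\in\mathcal A}|x|_A$. Our moment condition on a random vector $X$ is
$$\sup_{A\in\mathcal A}\mathbb E|X|_A^j\le G_j^j,\qquad j\in\{2,k\},\tag{2}$$
where $\mathcal A$ is any generating design set.

Every norm is generated by $\mathcal A_{\rm dir}:=\operatorname{conv}\{vv^\top:\|v\|_*\le1\}$. For this choice, (2) is the directional condition $\sup_{\|v\|_*\le1}\mathbb E|\langle v,X\rangle|^j\le G_j^j$. In Euclidean space, $\mathcal A=\{I\}$ gives norm-moments.

Let $g\sim\mathcal N(0,I_d)$ and $\ell(\Sigma):=\mathbb E\|\Sigma^{1/2}g\|$. Define
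$$\mathcal S:=\{\Sigma\succeq0:\operatorname{tr}(A\Sigma)\le1\ \ \forall A\in\mathcal A\},\qquad \omega:=\max_{\Sigma\in\mathcal S}\ell(\Sigma),\qquad \Gamma:=\min_{A\in\mathcal A,\ A\succ0}\ell(A^{-1}).\tag{3}$$
Thus $\omega$ is the size of the largest Gaussian permitted by the second-moment constraints. The design value $\Gamma$ is the size of the smallest Gaussian that is standard with respect to a member of $\mathcal A$.

### 1.1 Our contributions

> **Question 1.** What is the minimax error of user-level private mean estimation in an arbitrary norm?

**Contribution 1: Optimal mean estimation in every norm.** If $z-\mu$ satisfies (2), the answer is $\widetilde\Theta_k(\mathcal E)$, with $\omega$ and $\Gamma$ as in (3). This holds for every $m$ and every $n\ge\widetilde\Omega(1/\varepsilon)$, with no bound on the mean $\mu$. Table 1 gives examples.

| Norm | Moments bounded in | $\omega$ | $\Gamma$ |
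|---|---|---|---|
| $\ell_2$ | the norm | $1$ | $\sqrt d$ |
| $\ell_2$ | every rank-$r$ projection | $\sqrt{d/r}$ | $d/\sqrt r$ |
| $\ell_p$, $1\le p\le2$ | every direction | $\sqrt d$ | $d$ |
| $\ell_p$, $2\le p\le\infty$ | every direction | $d^{1/p}$ | $d^{1/2+1/p}$ |
| Operator norm, $q\times q$ | every direction | $\sqrt q$ | $q^{3/2}$ |
| Injective norm on $(\mathbb R^q)^{\otimes r}$, $r$ fixed | every direction | $\sqrt q$ | $q^{(r+1)/2}$ |

*Table 1: The parameters in (1), up to logarithmic factors (Appendix B).*

In these symmetric examples $\Gamma\approx\sqrt d\,\omega$. In general $\Gamma$ can be polynomially smaller.

> **Question 2.** Does private SCO have the same rate in every norm?

**Contribution 2: Optimal SCO in every norm.** It does. Suppose $\nabla f(w,z)$ satisfies (2) at each fixed $w$, and $\mathcal W$ has diameter $D$. Then the optimal excess risk is
$$\widetilde\Theta_k\big(D\min\{G_2,\mathcal E\}\big).$$
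We need neither smooth losses nor a strongly convex regularizer. Even for $\mathcal A=\{I\}$, our assumption is weaker than that of Lowy (2026), which places $\sup_w$ inside the expectation.

> **Question 3.** Does the same design problem govern light-tailed data?

**Contribution 3: Gaussian data and Lipschitz losses.** We obtain the minimax rate for $\mathcal N(\mu,\Sigma_0)$ for every known $\Sigma_0\succ0$ and every norm. For bounded data and Lipschitz losses, we obtain it in every norm whenever the normalized rate is at most $1/d$. This covers all $n\ge\widetilde\Omega(1/\varepsilon)$ once $m\ge4d^4$. For bounded data, the formula can fail without an accuracy restriction (Remark 5.3).

To our knowledge, these characterizations are new even for $m=1$. Appendix A discusses prior work, and the later appendices contain the proofs.

### 1.2 Challenges and techniques

**Lower bound.** Fingerprinting (Bun et al., 2014; Kamath et al., 2019; Cai et al., 2023) bounds how well a private output can align with the mean, in terms of the output's Euclidean length. A general norm supplies no Euclidean structure. We must therefore find the data covariance, the prior, and the test vectors together.

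We read all three from the **first-order condition of the design problem**. The prior is a multiple of the optimal noise, and the data covariance is the Lagrange multiplier. The natural test vector, the norming functional of the noise, may be too long. We replace it by its linear part, whose Euclidean length is explicit and whose dual norm is controlled by Pisier's $K$-convexity inequality. This adapts the $\ell$-position argument of Figiel and Tomczak-Jaegermann (1979), with a design constraint in place of their volume normalization.

**Mean estimation.** We run FriendlyCore (Tsfadia et al., 2022; Asi and Liu, 2024) once, in the geometry of the optimal design. Its radius balances noise against the effect of discarded users. A uniform bound on that effect removes the need for a refinement stage.

**SCO.** Population localization relies on strong convexity, which a general norm does not provide at the right scale. We instead use a Gaussian-smoothed potential (Rakhlin et al., 2012; Abernethy et al., 2014) whose smoothing variance decreases as privacy noise is added. To pass to population risk, we split off the linearization at the optimum, as in Carmon et al. (2024). The remainder is nonnegative, so privacy controls it multiplicatively.

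## 2 Preliminaries

An algorithm $M$ is *$(\varepsilon,\delta)$-user-level DP* if $\Pr(M(Z)\in E)\le e^\varepsilon\Pr(M(Z')\in E)+\delta$ for all events $E$ and all datasets $Z,Z'$ differing in one user's block. Assume $0<\varepsilon\le1$, $0<\delta<1/2$ and $k\ge2$. Put
$$N:=nm,\qquad\Lambda:=\log\frac{eNd}{\varepsilon\delta},\qquad\delta_0:=\frac{\delta}{1000N^3}.$$
The *minimax error* is the infimum of those $\alpha$ for which some private algorithm has error at most $\alpha$ with probability at least $2/3$ on every instance. Constants $c,C$ are absolute, and $c_k$ depends only on $k$.

**SCO assumptions.** The domain is compact and convex, with $\|\cdot\|_*$-diameter at most $D$. On a neighborhood of it, the losses are convex and differentiable and $F$ is finite. Hence $\nabla F=\mathbb E\nabla f$.

**Coordinates.** The minimum in (3) is attained, since $\ell(A^{-1})\to\infty$ as $A$ becomes singular. After a public linear change of variables, we assume that *the minimizer is $I$*. Thus $\Gamma=\mathbb E\|g\|$, and we write $|x|:=|x|_I$. For a compact set $\mathcal V$, let $h_{\mathcal V}(x):=\max_{w\in\mathcal V}\langle w,x\rangle$.

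**Lemma 2.1 (Basic geometry).** *Suppose $\mathcal A$ generates the norm.*

1. *$|x|\le\|x\|\le2\Gamma|x|$ and $|w|\le2\Gamma\|w\|_*$.*
2. *$1/2\le\omega\le\sqrt d$ and $\Gamma\le\sqrt d\,\omega$.*
3. *If $X$ satisfies (2), then $\mathbb EXX^\top\in G_2^2\mathcal S$. Moreover, for $\|v\|_*\le1$, $B>0$ and $j\in\{2,k\}$,*
$$\mathbb E|\langle v,X\rangle|^j\le G_j^j,\qquad\mathbb E|\langle v,X\rangle|\mathbf 1\{|X|>B\}\le G_j^j/B^{j-1}.$$

**Standard tools.** The function $\ell$ is subadditive, and monotone in the semidefinite order. We also use symmetrization, contraction, and the comparison $\mathbb E\|\sum\epsilon_ix_i\|\le\sqrt{\pi/2}\,\ell(\sum x_ix_i^\top)$ for random signs $\epsilon_i$ (Ledoux and Talagrand, 1991). Four further facts are needed.

* **(F1) $K$-convexity** (Pisier, 1989, Chapter 2). There is $1\le\kappa\le C\log(1+d)$, depending only on the norm, with the following property. If $v:\mathbb R^d\to\mathbb R^d$ is measurable, $\|v\|_*\le1$, and $H=\mathbb E[v(g)g^\top]$, then $\mathbb E\|Hg\|_*^2\le\kappa^2$.
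* **(F2) Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). For independent $0\preceq Y_i\preceq LI_d$, we have $\mathbb E\lambda_{\max}(\sum Y_i)\le(e-1)\lambda_{\max}(\sum\mathbb EY_i)+L\log d$.
* **(F3) Hilbert-space Bernstein** (Pinelis, 1994). For independent centered $X_i$ with $|X_i|\le2B$ and $\sum\mathbb E|X_i|^2\le B^2$, we have $\Pr(|\sum X_i|>CBu)\le2e^{-u}$ for $u\ge1$.
* **(F4) Stability.** Let $w$ be a $(1,\delta_0)$-DP function of independent inputs $Z_i$, let $Z_i'$ be a fresh copy of $Z_i$, and let $0\le\phi\le M$. Then each of $\mathbb E\phi(w,Z_i)$ and $\mathbb E\phi(w,Z_i')$ is at most $e$ times the other plus $\delta_0M$. This follows by swapping $Z_i$ and $Z_i'$.

## 3 Mean estimation in every norm

In Sections 3 and 4, $\mathcal A$ generates the norm.

### 3.1 Upper bound: FriendlyCore in the optimal design

Let $j$ attain the minimum in (1). For sufficiently large $C_1,C_2$, set
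$$B:=\max\Big\{G_2\sqrt m,\ G_j\Big(\frac{N\varepsilon}{\Gamma}\Big)^{1/j}\Big\},\quad\tau:=\frac{G_j^j}{B^{j-1}},\quad R:=\frac{C_1B\Lambda}{m},\quad\sigma:=\frac{C_2R\sqrt\Lambda}{n\varepsilon}.$$
Substitution gives
$$\tau\le\mathcal E,\qquad\sigma\Gamma\le C\Lambda^{3/2}\mathcal E.\tag{4}$$
We state the algorithm for $T$ adaptive rounds, since SCO will use it too.

> **Algorithm 1: Filtered Gaussian releases.**
>
> 1. For $t=1,\dots,T$:
>    * User $i$ computes $y_{t,i}$ from its block and $\widetilde Q_1,\dots,\widetilde Q_{t-1}$.
>    * Let $h_i:=\#\{l:|y_{t,l}-y_{t,i}|\le R\}$ and $p_i:=\min\{1,(12h_i/n-8)_+\}$.
>    * Let $S_t:=\sum_ip_i$ and $Q_t:=\sum_ip_iy_{t,i}/S_t$, with $Q_t:=0$ if $S_t=0$.
>    * Let $\widetilde Q_t:=Q_t+\sigma\sqrt T\,g_t$, for a fresh standard Gaussian $g_t$.
> 2. If $\min_tS_t+\operatorname{Lap}(26/\varepsilon)\ge3n/4$, output $(\widetilde Q_t)_{t\le T}$. Otherwise output $\bot$.

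For mean estimation, take $T=1$ and let $y_{1,i}$ be user $i$'s average.

**Theorem 3.1 (Estimation upper bound).** *Let $n\ge C\Lambda/\varepsilon$. Algorithm 1 is $(\varepsilon,\delta)$-user-level DP. If $z-\mu$ satisfies (2), then $\|\widetilde Q_1-\mu\|\le C\Lambda^{3/2}\mathcal E$ with probability at least $2/3$.*

The proof uses two lemmas.

**Lemma 3.2 (Privacy).** *If $n\ge C\Lambda/\varepsilon$, Algorithm 1 is $(\varepsilon,\delta_0)$-user-level DP. This remains true if it is stopped and tested after any fixed number of rounds.*

**Lemma 3.3 (Bernstein's inequality in an arbitrary norm).** *Let $X_1,\dots,X_s$ be i.i.d., with $|X_i|\le b$ and $\mathbb EX_iX_i^\top\in a^2\mathcal S$. Then*
$$\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\le3\big(a\omega\sqrt s+b\Gamma\sqrt{\log2d}\big).$$

Lemma 3.3 shows that, after filtering, the non-Gaussian part of the sampling error is no larger than the privacy noise.

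### 3.2 Matching lower bound

**Theorem 3.4 (Estimation lower bound).** *If $\delta\le\varepsilon/\sqrt d$, the minimax error is at least $c_k\mathcal E/\kappa$, for all $n$ and $m$.*

The user requirement in Theorem 3.1 is also necessary up to logarithms when $\delta\le\varepsilon^2$ (Narayanan et al., 2022, Lemma 5.1).

The main step is the following geometric statement.

**Lemma 3.5 (An optimal design yields a hard instance).** *For any norm and any design set, generating or not, there is a positive definite $\Sigma\in\mathcal S$ such that*
$$\mathcal V:=\{w:\|w\|_*\le1,\ |w|_{\Sigma^{-1}}\le\Gamma/\kappa\}\qquad\text{satisfies}\qquad\mathbb Eh_{\mathcal V}(g)\ge\frac{\Gamma}{\pi\kappa}.$$

**Proof overview.** Draw $\theta=sg$, and then draw the data from $\mathcal N(\theta,\Sigma)$. By Lemma 3.5, the best vector in $\mathcal V$ has expected inner product $\gtrsim s\Gamma/\kappa$ with $\theta$. Fingerprinting shows that a private choice from $\mathcal V$ achieves only $O(s^2n\varepsilon\sqrt m\,\Gamma/\kappa)$. Taking $s\asymp1/(n\varepsilon\sqrt m)$ gives the second term of (1). Making these observations rare and large, as in Barber and Duchi (2014), Narayanan (2025) and Lowy (2026), gives the third.

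## 4 Stochastic convex optimization in every norm

### 4.1 Upper bound: Smoothed dual averaging with filtered gradients

Translate the domain so that $0\in\mathcal W$. Let $T:=N^2$, and define
$$\bar\nabla f:=\nabla f\cdot\mathbf 1\{|\nabla f|\le B\},\qquad\Phi_t(x):=\mathbb E\,h_{\mathcal W}\big(x+\sigma\sqrt{T(2T-t)}\,g\big).$$
The gradient of $\Phi_t$ is an average of points of $\mathcal W$, so it lies in $\mathcal W$.

> **Algorithm 2: Private SCO.** Run Algorithm 1 with
> $$w_t:=\nabla\Phi_{t-1}\Big(-\sum_{u<t}\widetilde Q_u\Big),\qquad y_{t,i}:=\frac1m\sum_{a=1}^m\bar\nabla f(w_t,z_{i,a}).$$
> Return $\widehat w:=T^{-1}\sum_tw_t$ if the final test accepts, and $0$ otherwise.

**Theorem 4.1 (SCO upper bound).** *Let $n\ge C\Lambda/\varepsilon$. Algorithm 2 is $(\varepsilon,\delta)$-user-level DP. If $\nabla f(w,z)$ satisfies (2) for each $w\in\mathcal W$, then with probability at least $2/3$,*
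$$F(\widehat w)-\min_{\mathcal W}F\le D\min\{G_2,\ C\Lambda^{3/2}\mathcal E\}.$$

**Proof overview.** With high probability, no user is filtered in any round. Each noise vector replaces an equal amount of smoothing in $\Phi_t$, so noise is charged only through $\Phi_0(0)$. The average regret is therefore $O(D\sigma\Gamma)$. Stability converts this into population risk.

**Computation.** Both algorithms take the design as input. Their guarantees hold for any definite $A\in\mathcal A$, with $\ell(A^{-1})$ in place of $\Gamma$. We make no runtime claim for a general norm.

### 4.2 Lower bound

**Theorem 4.2 (SCO lower bound).** *If $\delta\le\varepsilon/\sqrt d$ and $\mathcal W$ is a $\|\cdot\|_*$-ball of diameter $D$, the minimax excess risk is at least $c_kD\min\{G_2,\mathcal E\}/\kappa$.*

The hard losses are linear, plus a public penalty for leaving the set $\mathcal V$ of Lemma 3.5.

## 5 Gaussian data and Lipschitz losses

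In this section, $n\ge C\Lambda/\varepsilon$ and $\delta\le\varepsilon/\sqrt d$. Put
$$\rho:=\frac{\omega}{\sqrt{nm}}+\frac{\Gamma}{n\varepsilon\sqrt m}.$$

**Theorem 5.1 (Gaussian mean estimation).** *Fix any norm and any known $\Sigma_0\succ0$. Define $\omega,\Gamma$ by (3) with $\mathcal A=\{A\succeq0:\operatorname{tr}(A\Sigma_0)\le1\}$. The minimax error over $\{\mathcal N(\mu,\Sigma_0):\mu\in\mathbb R^d\}$ lies between $c\rho/\kappa$ and $C\Lambda\rho$.*

**Theorem 5.2 (Bounded data and Lipschitz losses).** *Fix any norm. Define $\omega,\Gamma$ by (3) with $\mathcal A=\{A\succeq0:|x|_A\le\|x\|\ \forall x\}$. The minimax estimation error for data with $\|z\|\le1$ lies between*
$$c\min\{\rho,1/d\}/\kappa^2\qquad\text{and}\qquad C\Lambda^{3/2}\rho.$$
*The same bounds, multiplied by $D$, hold for SCO with $\|\nabla f\|\le1$ on a ball of diameter $D$.*

By Lemma 2.1, $\rho\le2d/\sqrt m$ in Theorem 5.2. The bounds therefore match up to logarithms whenever $m\ge4d^4$.

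**Remark 5.3 (Low accuracy).** Let $\|x\|:=\inf_{x=a+b}(\|a\|_1+d^{1/4}|b|)$. Formula (5) below gives $\Gamma=\mathbb E\|g\|\asymp d^{3/4}$, where the lower bound follows by testing against $d^{-1/4}\operatorname{sign}(g)$. Take $m=\varepsilon=1$ and $n=d^{3/4}$, so that $\rho\gtrsim1$.

Split each sample as $a+b$ with $\|a\|_1\le1$ and $|b|\le d^{-1/4}$. The projection mechanism estimates $\mathbb Ea$ to Euclidean error $\widetilde O(n^{-1/2})$ (Nikolov et al., 2013; Ghazi et al., 2024). The Gaussian mechanism does at least as well for $\mathbb Eb$. The total error in $\|\cdot\|$ is $\widetilde O(d^{-1/8})$, so $\min\{\rho,1\}$ is not always the rate for bounded data.

## 6 Conclusion

Under (2), filtering followed by optimally shaped Gaussian noise is minimax optimal in every norm, up to logarithms, for both estimation and optimization. The same optimality condition determines the noise and the hard instance.

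We have not determined the low-accuracy rate for bounded data in a general norm. Heavy-tailed rates when the design set does not generate the error norm also remain open, as do the exact logarithmic factors.

# Appendix

## A Additional comparisons

**Optimality of Gaussian noise.** For linear queries, correlated Gaussian noise is near-optimal at high accuracy in $\ell_2$ and $\ell_\infty$ (Nikolov et al., 2013; Edmonds et al., 2020). Nikolov and Tang (2024) optimize its covariance for $\ell_p$ error and prove near-optimality among unbiased mechanisms. Their duality argument is the closest precursor of Lemma 3.5. Our lower bounds apply to every norm and allow bias. Kattis and Nikolov (2017) earlier used asymptotic convex geometry to obtain Euclidean lower bounds.

**Anisotropic estimation.** For Euclidean error, Theorem 5.1 has $\Gamma\asymp\operatorname{tr}\Sigma_0^{1/2}$, the parameter of Dagan et al. (2024). Knowledge of the covariance matters here (Gaucher et al., 2026). A Gaussian-width design criterion of the form (3) appears in linear bandits (Katz-Samuels et al., 2020).

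**Non-Euclidean SCO.** Item-level rates for $\ell_p$ domains were studied by Asi et al. (2021) and Bassily et al. (2021), and with heavy tails by Su et al. (2023). For nonsmooth losses in general norms, the upper bounds of Talwar et al. (2014) and Gopi et al. (2023) depend on the range of a strongly convex regularizer. They do not come with a matching lower bound for each norm.

**Directional-moment SCO.** For Euclidean directional moments and $m=1$, Zhao et al. (2024) obtain the privacy term $\sqrt d\,(\sqrt d/(n\varepsilon))^{1-1/k}$. Theorem 4.1 is smaller by a factor $d^{1/(2k)}$. The lower bound they compare with concerns coordinatewise moments.

## B Proofs for Section 2 and Table 1

**Proof of Lemma 2.1.**

1. Since $I\in\mathcal A$, we have $|x|\le\|x\|$. For a Euclidean unit vector $u$, we have $\Gamma=\ell(I)\ge\ell(uu^\top)=\sqrt{2/\pi}\,\|u\|$. The bound on $|w|$ then follows from $|w|^2\le\|w\|_*\|w\|$.

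2. If $\|x\|=1$, then $xx^\top\in\mathcal S$, so $\omega\ge\sqrt{2/\pi}$. For $\Sigma\in\mathcal S$ and $A\in\mathcal A$, we have $\Sigma^{1/2}A\Sigma^{1/2}\preceq I$. Hence $\|\Sigma^{1/2}g\|\le|g|$ and $\omega\le\sqrt d$. Finally, let $A_0$ maximize the determinant on $\mathcal A$. Its first-order condition is $\operatorname{tr}(A_0^{-1}A)\le d$ for all $A\in\mathcal A$. Thus $A_0^{-1}/d\in\mathcal S$ and $\Gamma\le\sqrt d\,\omega$.

3. The first claim restates (2) for $j=2$. The dual unit ball is the convex hull of the vectors $A^{1/2}u$ with $A\in\mathcal A$ and $|u|\le1$. Each of them satisfies $|\langle A^{1/2}u,X\rangle|\le|X|_A$, so Minkowski's inequality gives the moment bound. Hölder's inequality and $\Pr(|X|>B)\le(G_j/B)^j$ give the last claim. ∎

**Symmetric examples.** Work in the original coordinates. Suppose the norm and $\mathcal A$ are invariant under a compact group of orthogonal matrices acting irreducibly. Averaging a symmetric matrix $M$ over conjugation by the group gives $(\operatorname{tr}M/d)I$. Hence $aI\in\mathcal A$, where $a:=\max_{A\in\mathcal A}\operatorname{tr}A/d$.

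The map $M\mapsto\mathbb E\|Mg\|$ is convex and invariant under this conjugation. Therefore
$$\ell(A^{-1})\ge\frac{\operatorname{tr}A^{-1/2}}{d}\,\mathbb E\|g\|\ge a^{-1/2}\,\mathbb E\|g\|$$
for every definite $A\in\mathcal A$, and so
$$\Gamma=a^{-1/2}\,\mathbb E\|g\|.\tag{5}$$
For rank-$r$ projections, $a=r/d$. For $\mathcal A_{\rm dir}$, $a=\max_{|x|=1}\|x\|^2/d$. This gives the $\Gamma$ column of Table 1.

The lower bounds on $\omega$ follow from $\omega\ge\Gamma/\sqrt d$. For the upper bounds, let $\Sigma\in\mathcal S$.

* In the Euclidean rows, $\operatorname{tr}\Sigma\le1/a$.
* For $p\le2$, use $\omega\le\sqrt d$.
* For $p\ge2$, every coordinate has variance at most $1$.
* In the last two rows, the norm is within a constant factor of a maximum of $e^{O(q)}$ functionals, each of variance at most $1$.

**An asymmetric example.** Let $\|(x',x'')\|:=\max\{|x'|,\|x''\|_\infty\}$ with $x'\in\mathbb R^{\sqrt d}$, and use $\mathcal A_{\rm dir}$. Then $\omega\gtrsim d^{1/4}$. Placing half the design mass on each block gives $\Gamma=\widetilde O(\sqrt d)$, which is far below $\sqrt d\,\omega$.

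## C Proofs for Section 3: Mean estimation

### C.1 Upper bound

**Proof of Theorem 3.1.** Privacy is Lemma 3.2. By translation equivariance, assume $\mu=0$. Write $y_i:=y_{1,i}$, and let $Y=m^{-1}\sum_az_a$ be a generic user average.

*The tail of a user average.* We claim that
$$\tau':=\sup_{\|v\|_*\le1}\mathbb E|\langle v,Y\rangle|\mathbf 1\{|Y|>R/2\}\le2\tau+G_2/\sqrt N.\tag{6}$$
Let $E$ be the event that some $|z_a|>B$. Take a union bound over $a$, and separate $z_1$ from the other summands. Lemma 2.1 gives
$$\mathbb E|\langle v,Y\rangle|\mathbf 1_E\le\mathbb E|\langle v,z_1\rangle|\mathbf 1\{|z_1|>B\}+m\Big(\frac{G_j}B\Big)^j\frac{G_2}{\sqrt m}\le2\tau,$$
where we used $B\ge G_2\sqrt m$.

Outside $E$, the vector $Y$ equals the average of the vectors $z_a\mathbf 1\{|z_a|\le B\}$. Their mean has Euclidean length at most $G_2^2/B\le B/m\le R/4$. By (F3), $\Pr(|Y|>R/2,\ E^c)\le1/n$. By Cauchy–Schwarz, this event contributes at most $G_2/\sqrt N$. This proves (6).

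*The filter.* Chebyshev's inequality gives $\Pr(|Y|>R/2)\le10^{-3}$. So with probability at least $0.99$, at least $0.9n$ users have $|y_i|\le R/2$.

On this event, each such user has $p_i=1$. Every user with $p_i>0$ has one of them as a neighbor, and hence satisfies $|y_i|\le3R/2$. Also $S_1\ge0.9n$, so the test accepts with probability at least $0.99$.

Put $U_i:=y_i\mathbf 1\{|y_i|\le R/2\}$ and $V_i:=y_i\mathbf 1\{R/2<|y_i|\le3R/2\}$. On the same event,
$$0.9n\|Q_1\|\le\Big\|\sum_iU_i\Big\|+\sup_{\|v\|_*\le1}\sum_i|\langle v,V_i\rangle|.$$
By symmetrization and contraction, the expectation of the right-hand side is at most
$$2n\tau'+2\,\mathbb E\Big\|\sum_i\epsilon_iU_i\Big\|+2\,\mathbb E\Big\|\sum_i\epsilon_iV_i\Big\|.$$
Apply Lemma 3.3 with $a=G_2/\sqrt m$ and $b=3R/2$. This bounds the last display by $Cn(\tau'+G_2\omega/\sqrt N+\sigma\Gamma)$. The added noise has expected norm $\sigma\Gamma$. Now use (4), (6), $\omega\ge1/2$, and Markov's inequality. ∎

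**Proof of Lemma 3.2.** Fix neighboring datasets and a common history. Primes refer to the second dataset. Each unchanged user's weight moves by at most $12/n$, so $|S_t-S_t'|\le13$. The measures $\nu:=\sum p_i\delta_{y_{t,i}}$ and $\nu'$ differ by a signed measure of total variation at most $14$.

A point of positive weight in either dataset has more than $2n/3-1$ neighbors among the $n-1$ unchanged users. Any two such points therefore share a neighbor, and lie within distance $2R$. If $\min\{S_t,S_t'\}\ge n/2$, then
$$|Q_t-Q_t'|=\frac1{S_t}\Big|\int(y-Q_t')\,d(\nu-\nu')\Big|\le\frac{56R}n.$$

Modify both executions to output $\bot$ as soon as $\min\{S_t,S_t'\}<n/2$, with both scores evaluated at the current history. The modified rounds form an adaptive composition of at most $T$ Gaussian mechanisms, each with sensitivity $56R/n$ and variance $\sigma^2T$. For large $C_2$, they are $(\varepsilon/2,\delta_0/4)$-indistinguishable (Bun and Steinke, 2016). The final test costs a further $\varepsilon/2$.

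Whenever the modification is triggered, both scores are below $n/2+13$. The original test then accepts with probability at most $\exp(-\varepsilon(n/4-13)/26)\le\delta_0/8$. So the original algorithm has additive privacy error at most $\delta_0/4+(1+e)\delta_0/8\le\delta_0$. The same argument applies to fewer rounds. ∎

**Proof of Lemma 3.3.** Let $M:=s\,\mathbb EX_1X_1^\top+b^2\log(2d)I$. Let $\lambda$ be the largest eigenvalue of $M^{-1/2}(\sum X_iX_i^\top)M^{-1/2}$. By (F2), $\mathbb E\lambda\le e$. Since $\sum X_iX_i^\top\preceq\lambda M$,
$$\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|\le\sqrt{\pi/2}\ \mathbb E\sqrt\lambda\ \ell(M)\le3\ell(M).$$
Subadditivity of $\ell$ completes the proof. ∎

### C.2 Matching lower bound

#### C.2.1 Lower-bound ingredients

**Proof of Lemma 3.5.** Let $v(x)$ be the gradient of the norm, which exists almost everywhere. It satisfies $\|v(x)\|_*=1$ and $\langle v(x),x\rangle=\|x\|$. Put $H:=\mathbb E[v(g)g^\top]$, so that $\operatorname{tr}H=\Gamma$.

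By Gaussian integration by parts, $H$ is the Hessian of $x\mapsto\mathbb E\|x+g\|$ at zero, so it is symmetric. It is also positive definite. Indeed, along any line in a unit direction $u$, the derivative of the norm is nondecreasing and nonconstant. It therefore has positive covariance with $\langle g,u\rangle$.

*The covariance.* For $A\in\mathcal A$, the function $t\mapsto\mathbb E\|(I+t(A-I))^{-1/2}g\|$ on $[0,1)$ is minimized at $t=0$. Differentiating there gives
$$-\tfrac12\,\mathbb E\langle v(g),(A-I)g\rangle\ge0,\qquad\text{that is,}\qquad\operatorname{tr}(AH)\le\Gamma.$$
Thus $\Sigma:=H/\Gamma$ belongs to $\mathcal S$ and has trace one.

*The test vectors.* The gauge of $\mathcal V$ at $Hg$ is
$$\gamma(g):=\max\{\|Hg\|_*,\ \kappa|g|_\Sigma\},$$
because $|Hg|_{\Sigma^{-1}}=\Gamma|g|_\Sigma$. By (F1) and $\operatorname{tr}\Sigma=1$, we have $\mathbb E\gamma(g)\le2\kappa$. Since $Hg/\gamma(g)\in\mathcal V$,
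$$h_{\mathcal V}(g)\,\gamma(g)\ge\langle Hg,g\rangle=\Gamma|g|_\Sigma^2.$$
In an eigenbasis of $\Sigma$, concavity gives $|g|_\Sigma\ge\sum_i\lambda_i|g_i|$, so $\mathbb E|g|_\Sigma\ge\sqrt{2/\pi}$. By Cauchy–Schwarz,
$$2\kappa\,\mathbb Eh_{\mathcal V}(g)\ge\mathbb Eh_{\mathcal V}(g)\ \mathbb E\gamma(g)\ge\Gamma\,(\mathbb E|g|_\Sigma)^2\ge\frac{2\Gamma}\pi.\qquad∎$$

Now consider a family $P_\theta$ with means $\mu_\theta$, a prior $\theta\sim\mathcal N(0,\Pi)$, and a symmetric compact convex subset $\mathcal U$ of the dual unit ball. Call the prior *hard for $\mathcal U$* if every user-level $(\varepsilon,\delta)$-DP algorithm with output $W\in\mathcal U$ satisfies
$$\mathbb E\langle W,\theta\rangle\le\tfrac18\,\mathbb Eh_{\mathcal U}(\theta).$$
Let $\psi_i$ be the gradient in $\theta$ of user $i$'s log-likelihood. In all the families below, $\theta\mapsto\mathbb E[W\mid\theta]$ is continuously differentiable with bounded derivative. Gaussian integration by parts in $\theta$ gives
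$$\mathbb E\langle W,\theta\rangle=\sum_{i=1}^n\mathbb E\langle W,\Pi\psi_i\rangle.\tag{7}$$

**Lemma C.1 (Hard priors force error).** *Let the prior be hard for $\mathcal U$. Let $a>0$, and suppose $\|\mu_\theta-a\theta\|\le\eta$ on a set $\Theta$ of prior probability at least $1-10^{-4}$. Suppose a private output $W\in\mathcal U$ satisfies, for every $\theta\in\Theta$,*
$$\Pr_\theta\big(\langle W,\mu_\theta\rangle\ge h_{\mathcal U}(\mu_\theta)-\alpha\big)\ge2/3.\tag{8}$$
*Then $\alpha\ge\frac a5\mathbb Eh_{\mathcal U}(\theta)-2\eta$. Any private mean estimator with error $\alpha/2$ supplies such a $W$.*

*Proof.* Write $h=h_{\mathcal U}(\theta)$ and $\beta=(\alpha+2\eta)/a$. On the event in (8), $\langle W,\theta\rangle\ge h-\beta$. By symmetry of $\mathcal U$, we always have $\langle W,\theta\rangle\ge-h$. Hence
$$\tfrac18\mathbb Eh\ge\mathbb E\langle W,\theta\rangle\ge\tfrac13\mathbb Eh-\tfrac23\beta-\tfrac43\mathbb E[h\mathbf 1_{\Theta^c}].$$
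As a function of a standard Gaussian, the seminorm $h$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb Eh$. The Poincaré inequality therefore gives $\mathbb Eh^2\le4(\mathbb Eh)^2$, and so $\mathbb E[h\mathbf 1_{\Theta^c}]\le0.02\,\mathbb Eh$. It follows that $\beta\ge\mathbb Eh/5$.

For the last claim, let $W$ maximize $\langle w,\widehat\mu\rangle$ over $\mathcal U$. ∎

**Lemma C.2 (Fingerprinting).** *Take $\Sigma$ and $\mathcal V$ from Lemma 3.5, and let $\delta\le\varepsilon/\sqrt d$. Suppose that for all $\theta$ and $w$,*
$$\mathbb E_\theta|\langle w,\psi_i\rangle|\le\iota\,|w|_{\Sigma^{-1}},\qquad\mathbb E_\theta|\psi_i|_\Sigma\le\iota\sqrt d.$$
*Then $\mathcal N(0,s^2I)$ is hard for $\mathcal V$ whenever $s\le1/(101n\varepsilon\iota)$.*

*Proof.* Put $r:=\Gamma/\kappa$. Let $W'$ be the output when user $i$ is replaced by an independent copy, and keep $\psi_i$ as the original user's score. Condition on $\theta$ and both datasets.

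On $\mathcal V$, the function $w\mapsto\langle w,\psi_i\rangle$ is bounded in absolute value by $r|\psi_i|_\Sigma$. Apply the DP inequality to its positive and negative parts, and then average:
$$\mathbb E\langle W,\psi_i\rangle\le\mathbb E\langle W',\psi_i\rangle+(e^\varepsilon-1)\,\mathbb E|\langle W',\psi_i\rangle|+2\delta r\,\mathbb E|\psi_i|_\Sigma.$$
Given $\theta$, the score $\psi_i$ is centered and independent of $W'$. So the right-hand side is at most $4\varepsilon\iota r$. By (7) and Lemma 3.5,
$$\mathbb E\langle W,\theta\rangle\le4s^2n\varepsilon\iota r\le\frac{sr}{8\pi}\le\tfrac18\mathbb Eh_{\mathcal V}(\theta).\qquad∎$$

#### C.2.2 Proof of Theorem 3.4

For a definite $\Sigma'\in\mathcal S$ and $0<p\le1$, let $P_\theta$ be the law of
$$z=bU(\theta+\Sigma'^{1/2}g),\qquad U\sim\operatorname{Bernoulli}(p),\qquad b:=\frac{\min_{j\in\{2,k\}}G_jp^{-1/j}}{2(1+\sqrt k)},$$
with $U$ and $g$ independent. Its mean is $pb\theta$, so we apply Lemma C.1 with $a=pb$ and $\eta=0$.

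For $A\in\mathcal A$, Jensen's inequality and $\operatorname{tr}(A\Sigma')\le1$ give $\mathbb E|\Sigma'^{1/2}g|_A^j\le\mathbb E|g_1|^j\le j^{j/2}$. Thus, if $\|\theta\|\le1$, then $z$ satisfies (2) with bounds $G_j/2$, and $z-\mu_\theta$ satisfies (2). If $p=1$, the centered condition holds for every $\theta$.

**(i) The sampling term.** Take $p=1$. Let $\Sigma'$ be the average of $\Sigma$ and a maximizer of $\ell$ on $\mathcal S$, so that $\ell(\Sigma')\ge\omega/2$. Let $\Pi=s^2\Sigma'$, and let $\mathcal U$ be the dual unit ball. By (7),
$$\mathbb E\langle W,\theta\rangle\le s^2\sqrt N\,\ell(\Sigma'),\qquad\text{whereas}\qquad\mathbb Eh_{\mathcal U}(\theta)=s\,\ell(\Sigma').$$
The prior is therefore hard for $s\le1/(8\sqrt N)$. This forces error $c_kG_2\omega/\sqrt N$.

**(ii) The Gaussian privacy term.** Take $p=1$ and $\Sigma'=\Sigma$. Then $\psi_i\sim\mathcal N(0,m\Sigma^{-1})$, so Lemma C.2 applies with $\iota=\sqrt m$. With $s=1/(101n\varepsilon\sqrt m)$, the error is at least $c_kG_2\Gamma/(\kappa n\varepsilon\sqrt m)$.

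**(iii) The heavy-tail term.** Put $p:=\Gamma/(N\varepsilon)$. If $p>1$, the third term of (1) is at most $G_2\sqrt p\le G_2p\sqrt m$, which is the second term.

Otherwise take $\Sigma'=\Sigma$. Now $\psi_i=\sum_{a\le m}U_a\Sigma^{-1/2}g_a$, so the triangle inequality allows $\iota=mp$. Hence $n\varepsilon\iota=\Gamma$. Choose $s=10^{-4}/\Gamma$ and $\Theta=\{\|\theta\|\le1\}$. Markov's inequality gives $\Pr(\Theta^c)\le10^{-4}$. The error is at least
$$\frac{c\,pb}{\kappa}\ge\frac{c_k}\kappa\min_{j\in\{2,k\}}G_jp^{1-1/j}.$$
Taking the largest of the three bounds proves the theorem. ∎

## D Proofs for Section 4: Stochastic convex optimization

### D.1 Upper bound

**Proof of Theorem 4.1.** Privacy follows from Lemma 3.2 by post-processing. Let $w^*$ minimize $F$ on $\mathcal W$. Lemma 2.1 gives $\|\nabla F\|\le G_2$, which proves the bound $DG_2$.

**Step 1: No user is filtered.** Call round $t$ *clean* if every $y_{t,i}$ is within Euclidean distance $R/2$ of $\mathbb E_z\bar\nabla f(w_t,z)$. In a clean round, all weights equal $1$. At a fixed $w$, a given user violates this condition with probability at most $\delta_0$, by (F3).

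Let $E_t$ be the event that $t$ is the first unclean round. Stop Algorithm 1 after $t-1$ rounds, and output $w_t$ if its test accepts (always, when $t=1$). This mechanism is private by Lemma 3.2. On $E_t$, its test accepts with probability at least $1/2$.

Apply (F4) to the indicator that the test accepts and user $i$ violates the condition at $w_t$. Summing over users gives $\Pr(E_t)\le2n(e+1)\delta_0$. Since $T=N^2$, all rounds are clean and the final test accepts with probability at least $0.98$.

It therefore suffices to analyze the *ideal* process, which uses the same noise but always sets
$$Q_t=\frac1N\sum_{i,a}\bar\nabla f(w_t,z_{i,a}).$$
Changing one sample moves this average by at most $2B/N\le56R/n$. So the ideal process is $(1,\delta_0)$-DP with respect to individual samples.

**Step 2: Regret.** By Lemma 2.1, $h_{\mathcal W}$ is $2\Gamma D$-Lipschitz in $|\cdot|$. Each $\Phi_t$ with $t\le T$ smooths it with standard deviation at least $\sigma T$. Gaussian integration by parts gives $\nabla^2\Phi_t\preceq\frac{2\Gamma D}{\sigma T}I$.

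Let $x_t:=-\sum_{u\le t}\widetilde Q_u$. The new noise has variance $\sigma^2T$, which is exactly the difference between consecutive smoothing variances. Averaging over it and using $|Q_t|\le B$, we get
$$\mathbb E_{g_t}\Phi_t(x_t)=\Phi_{t-1}(x_{t-1}-Q_t)\le\Phi_{t-1}(x_{t-1})-\langle Q_t,w_t\rangle+\frac{\Gamma DB^2}{\sigma T}.$$
At the two ends,
$$\Phi_0(0)\le\sqrt2\,\sigma TD\Gamma,\qquad\mathbb E\Phi_T(x_T)\ge\mathbb E\langle x_T,w^*\rangle=-\sum_t\mathbb E\langle Q_t,w^*\rangle.$$
Sum over $t$. Since $\sigma\ge B/N$ and $T=N^2$,
$$\frac1T\sum_t\mathbb E\langle Q_t,w_t-w^*\rangle\le3D\sigma\Gamma.\tag{9}$$

**Step 3: From regret to population risk.** Define
$$\phi(w,z):=\langle\bar\nabla f(w,z)-\bar\nabla f(w^*,z),\ w-w^*\rangle.$$
Then $|\phi|\le M:=4B\Gamma D$. Without truncation, convexity would make $\phi$ nonnegative. So Lemma 2.1(3) gives, for each fixed $w$,
$$\mathbb E_z\phi_-\le2D\tau,\qquad\langle\nabla F(w)-\nabla F(w^*),w-w^*\rangle\le\mathbb E_z\phi_++2D\tau.$$

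Let a hat denote the average over the $N$ samples, evaluated at $w_t$. Two applications of (F4) give
$$\mathbb E\,\mathbb E_z\phi_+(w_t,z)\le e\,\mathbb E\widehat{\phi_+}+\delta_0M,\qquad\mathbb E\widehat{\phi_-}\le2eD\tau+\delta_0M.$$
Since $\widehat{\phi_+}=\widehat\phi+\widehat{\phi_-}$, we obtain
$$\mathbb E\langle\nabla F(w_t)-\nabla F(w^*),w_t-w^*\rangle\le e\,\mathbb E\widehat\phi+17D\tau+4\delta_0M.\tag{10}$$

Let $Q^*:=N^{-1}\sum_{i,a}\bar\nabla f(w^*,z_{i,a})$. Then
$$\widehat\phi\le\langle Q_t,w_t-w^*\rangle-\langle\nabla F(w^*),w_t-w^*\rangle+D\|Q^*-\nabla F(w^*)\|.$$
Substitute this into (10), and move the $\nabla F(w^*)$ term to the right. The quantity $\langle\nabla F(w^*),w_t-w^*\rangle$ is nonnegative and now has coefficient $1-e<0$, so we may drop it. Convexity of $F$ yields
$$\mathbb EF(w_t)-F(w^*)\le e\,\mathbb E\langle Q_t,w_t-w^*\rangle+eD\,\mathbb E\|Q^*-\nabla F(w^*)\|+17D\tau+4\delta_0M.$$

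The point $w^*$ is fixed, so symmetrization and Lemma 3.3 give
$$\mathbb E\|Q^*-\nabla F(w^*)\|\le\tau+C\big(G_2\omega/\sqrt N+\sigma\Gamma\big).$$
Also $\delta_0M\le D\sigma\Gamma$. Average over $t$, and apply (9) and (4). The ideal output has expected excess risk at most $CD\Lambda^{3/2}\mathcal E$. Markov's inequality and Step 1 complete the proof. ∎

### D.2 Lower bound

**Proof of Theorem 4.2.** Rescale $\mathcal W$ to the dual unit ball. Take any of the three constructions in Appendix C.2.2, with its set $\mathcal U$. Decrease $s$ if necessary so that $\mathbb E\|\theta\|\le10^{-4}$, and let $\Theta=\{\|\theta\|\le1\}$. The prior remains hard.

Let $\operatorname{dist}_*$ denote distance in $\|\cdot\|_*$. By mollification, there is a smooth convex $(G_2/2)$-Lipschitz function $\chi$ within any prescribed $\zeta>0$ of $(G_2/2)\operatorname{dist}_*(\cdot,\mathcal U)$. Set
$$f(w,z):=-\langle w,z\rangle+\chi(w).$$
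On $\Theta$, the sample $z$ satisfies (2) with bounds $G_j/2$. Hence $\nabla f(w,z)$ satisfies (2), and $\|\mu_\theta\|\le G_2/2$.

Given an output $\widehat w$, let $W$ be a nearest point of $\mathcal U$. Then
$$-\langle W,\mu_\theta\rangle\le F(\widehat w)+\zeta,\qquad\min_{\mathcal W}F\le-h_{\mathcal U}(\mu_\theta)+\zeta.$$
So excess risk $\alpha$ implies (8) with $\alpha+2\zeta$. Apply Lemma C.1 and let $\zeta\to0$.

For each term $\mathcal T$ of (1), this gives a lower bound $c_k\min\{G_2,\mathcal T\}/\kappa$. The cap at $G_2$ comes from decreasing $s$. Taking the largest of these bounds proves the theorem. ∎

## E Proofs for Section 5

**Proof of Theorem 5.1.** Testing against rank-one matrices shows that $\mathcal S=\{0\preceq\Sigma\preceq\Sigma_0\}$. Hence $\omega=\ell(\Sigma_0)$.

*Upper bound.* In our coordinates, $\operatorname{tr}\Sigma_0\le1$. Run Algorithm 1 with $T=1$, $R=C\sqrt{\Lambda/m}$ and $\sigma=C_2R\sqrt\Lambda/(n\varepsilon)$. Lemma 3.2 holds for any radius. By Gaussian concentration, all user averages lie within $R/2$ of $\mu$ with probability at least $0.99$. The output is then, unless the test rejects, the sample mean plus noise. That vector has expected error at most $\omega/\sqrt N+\sigma\Gamma\le C\Lambda\rho$.

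*Lower bound.* Use $P_\theta=\mathcal N(\theta,\Sigma_0)$. Argument (i) of Appendix C.2.2 applies with $\Sigma'=\Sigma_0$. Argument (ii) applies because the score has covariance $m\Sigma_0^{-1}\preceq m\Sigma^{-1}$. ∎

**Proof of Theorem 5.2.** This design set generates the norm. For the upper bounds, take $G_2=2$ and $B=2\sqrt m$ in Appendices C.1 and D.1. No sample is truncated, so both proofs hold with $\tau=0$.

For the lower bounds, let $\mathcal C:=\operatorname{conv}\{xx^\top:\|x\|\le1\}\subseteq\mathcal S$. Every member of $\mathcal S$ is dominated by a member of $\mathcal C$. Otherwise, separating it from the closed convex set $\mathcal C-\{M\succeq0\}$ would give a matrix in $\mathcal A$ whose constraint it violates.

Let $J$ maximize the determinant on $\mathcal C$. Its first-order condition gives $|x|_{J^{-1}}^2\le d\|x\|^2$.

*A bounded family.* Given $\Sigma_1\in\mathcal S$, average a dominating member of $\mathcal C$ with $J$. This gives a finite convex combination
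$$\Sigma'=\sum_lc_lx_lx_l^\top,\qquad\|x_l\|\le1,\qquad\Sigma'\succeq\Sigma_1/2,\qquad\Sigma'\succeq J/2.$$
Put $t_l:=\langle\Sigma'^{-1}x_l,\theta\rangle$. Let $P_\theta$ output $\pm x_l$ with probability $\frac{c_l}2(1\pm\frac12\sin t_l)$. We also reveal $l$ and the sign, which can only help an algorithm.

One sample's score is $\xi\,\Sigma'^{-1}x_l$ for a scalar $\xi$ with $|\xi|\le1$. Since $\sum_lc_lt_lx_l=\theta$ and $|\sin t-t|\le t^2$,
$$\|\mu_\theta-\theta/2\|\le\tfrac12|\theta|_{\Sigma'^{-1}}^2\le d\|\theta\|^2.$$
We may therefore apply Lemma C.1 with
$$a=\tfrac12,\qquad\Theta=\{\|\theta\|\le10^4\,\mathbb E\|\theta\|\},\qquad\eta=10^8d\,(\mathbb E\|\theta\|)^2.$$

*The privacy term.* Take $\Sigma_1=\Sigma$ from Lemma 3.5. A user's score has covariance at most $m\Sigma'^{-1}\preceq2m\Sigma^{-1}$, so Lemma C.2 applies with $\iota=\sqrt{2m}$. Choose $s$ by
$$s\Gamma=\frac c\kappa\min\Big\{\frac{\Gamma}{n\varepsilon\sqrt m},\frac1d\Big\}.$$
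For small $c$, the prior is hard and $2\eta\le s\Gamma/(20\pi\kappa)$. Lemma C.1 gives $\alpha\ge s\Gamma/(20\pi\kappa)$.

*The sampling term.* Let $\Sigma_1$ maximize $\ell$ on $\mathcal S$. Take $\Pi=s^2\Sigma'$, and let $\mathcal U$ be the dual unit ball. The vector $\Sigma'\sum_i\psi_i$ is a sum of $N$ independent centered vectors of norm at most $1$. Their average outer product lies in $\mathcal S$. By symmetrization and Gaussian comparison, its expected norm is at most $3\omega\sqrt N$.

By (7), the prior is hard for $s\le c/\sqrt N$. Choose $s\omega=c\min\{\omega/\sqrt N,1/d\}$. For small $c$, Lemma C.1 gives $\alpha\ge s\omega/20$.

These two bounds prove the claim for mean estimation. For SCO, use the reduction of Appendix D.2 with a $1$-Lipschitz penalty, and divide the loss by two. ∎
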